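# Limits of the existence theory for the optimal control of Maxwell's equations with Bean's law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tracking problem for the hyperbolic Maxwell equations with Bean's critical-state law. Yousept proved that an optimal current exists if the controls are divergence-free and are penalized in $H^2$ with respect to time. We show that $H^2$ can be replaced by $H^s$ for every $s>0$, and that this range is sharp. For $s=0$ and any control cost parameter, we construct a thin superconducting wire, initial data and desired fields for which no optimal current exists. The divergence constraint cannot be dropped either. Without it, existence fails for suitable bounded desired fields in every geometry and for every integer $s\ge2$, assuming unit material coefficients, zero initial data and a small control cost parameter.

## 1. Introduction

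In Bean's model [2], the current density in a type-II superconductor is bounded by a critical value $j>0$, and an electric field can be present only where this bound is attained. Let $\Omega\subset\mathbb R^3$ be a bounded Lipschitz domain. Let $\Omega_{sc}\Subset\Omega$ be the superconducting domain, with characteristic function $\chi$. The fields satisfy

$$\epsilon E_t-\operatorname{curl}H+J=u,\qquad \mu H_t+\operatorname{curl}E=0\quad\text{in }\Omega\times(0,T),\tag{1.1}$$

$$J\cdot E=j\chi|E|,\qquad |J|\le j\chi,\tag{1.2}$$

with vanishing tangential trace of $E$ on $\partial\Omega$ and initial data $(E_0,H_0)\in D(\mathcal A):=H_0(\operatorname{curl})\times H(\operatorname{curl})$. The coefficients $\epsilon,\mu\in L^\infty(\Omega)$ are uniformly positive.

### 1.1. The optimization problem

Let $H(\operatorname{div}{=}0)$ be the orthogonal complement of $\nabla H^1_0(\Omega)$ in $L^2(\Omega)^3$. For $\kappa>0$, $s\ge0$ and $U\in\{H(\operatorname{div}{=}0),L^2(\Omega)^3\}$, consider

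$$\min_{u\in H^s((0,T),U)}\mathcal J(u):=\tfrac12\|E-E_d\|^2_{L^2(L^2)}+\tfrac12\|H-H_d\|^2_{L^2(L^2)}+\tfrac\kappa2\|u\|^2_{H^s(L^2)}\tag{P}$$

subject to (1.1)–(1.2), with square integrable desired fields $E_d,H_d$. For integer $s$ we use the norm $\|u\|_{H^s}^2=\sum_{i\le s}\|\partial_t^iu\|_{L^2}^2$.

Yousept [11, Corollary 3.4] proved existence for $s=2$ and $U=H(\operatorname{div}{=}0)$. His proof obtains compactness from both the time regularity and the divergence constraint. We ask whether the result itself needs them.

**Theorem 1.1.** *If $s>0$ and $U=H(\operatorname{div}{=}0)$, then (P) has a solution for all data.*

**Theorem 1.2.** *Let $s\ge2$ be an integer, $U=L^2(\Omega)^3$, $\epsilon=\mu=1$ and $E_0=H_0=0$. For all $\Omega,\Omega_{sc},T,j$ and all sufficiently small $\kappa>0$, there are bounded $E_d,H_d$ for which (P) has no solution.*

**Theorem 1.3.** *Let $s=0$, $U=H(\operatorname{div}{=}0)$ and $\epsilon=\mu=1$. For all $T,j,\kappa>0$ there are a cube $\Omega$, a smooth convex $\Omega_{sc}\Subset\Omega$, initial data in $D(\mathcal A)$ and square integrable $E_d,H_d$ for which (P) has no solution.*

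In particular, the weak continuity of the control-to-state map in [11, Theorem 3.2] extends to neither of the last two settings.

Well-posedness of (1.1)–(1.2) is due to Jochmann [6]; see [12] for more general variational inequalities. Control of the linear Maxwell system is treated in [3]. Christof and Hafemeyer [4] prove nonuniqueness for tracking problems with weakly continuous control-to-state maps, where existence is automatic. We know of no earlier nonexistence result for (P).

Nonexistence caused by oscillations is classical for controls in the coefficients [7] and for multi-well energies [1], and we borrow the use of laminates from that theory. Here the control is an additive source with a quadratic cost. The main task is therefore to identify the infimum exactly. Our lower bounds combine the cost with quadratic consequences of (1.2), in the spirit of the S-procedure [8]. Theorem 1.3 also uses geometric optics [9] and the idea, found in Duffin [5], that Huygens' principle yields exact equipartition of energy.

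## 2. Preliminaries

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$. We set $X=L^2_\epsilon\times L^2_\mu$ and denote by $\pi$ the orthogonal projection onto $H(\operatorname{div}{=}0)$. The *linear solution with source $f$* is the mild solution of (1.1) with $u-J$ replaced by $f$. For zero initial data we denote it by $\mathcal Lf$.

### 2.1. Known results

- Linear solutions satisfy the energy identity $\frac{d}{dt}\|(E,H)\|_X^2=2(f,E)$.
- For every $u\in L^2(L^2)$, the system (1.1)–(1.2) has a unique mild solution, with $(E,H)\in C([0,T],X)$ [6, Theorem 1].
- The space $H_0(\operatorname{curl})\cap H(\operatorname{div})$ embeds compactly into $L^2(\Omega)^3$ [10].

### 2.2. A comparison estimate

**Lemma 2.1.** *Let $(E,H,J)$ be the state of $u$, let $(E^\flat,J^\flat)$ satisfy (1.2), and let $(\tilde E,\tilde H)$ be the linear solution with source $u-J^\flat$. Then*
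$$\|(E-\tilde E,H-\tilde H)\|^2_{C([0,T],X)}\le4j\|\tilde E-E^\flat\|_{L^1(\Omega_{sc}\times(0,T))}.$$

*Proof.* The squared norm at time $t$ equals $-2\int_0^t(J-J^\flat,E-\tilde E)$. Now use $(J-J^\flat)\cdot(E-E^\flat)\ge0$ and $|J-J^\flat|\le2j\chi$. ∎

## 3. Existence analysis

**Lemma 3.1.** *For $s>0$, the operator $\mathcal L:H^s((0,T),H(\operatorname{div}{=}0))\to C([0,T],X)$ is compact.*

*Proof.* Let $s\ge1$ and $f_k\rightharpoonup0$. Then $(E_k,H_k)=\mathcal Lf_k$ is bounded in $C^1([0,T],X)\cap C([0,T],D(\mathcal A))$. As in [11], the Aubin–Lions lemma gives $\pi E_k\to0$ in $L^2(L^2)$. Hence $\|\mathcal Lf_k(t)\|_X^2=2\int_0^t(f_k,\pi E_k)\to0$ uniformly.

For $0<s<1$, extension and mollification in time give bounded maps $R_h:H^s\to H^1$ with $\|f-R_hf\|_{L^2}\le Ch^s\|f\|_{H^s}$. Thus $\mathcal L$ is the norm limit of the compact operators $\mathcal LR_h$. ∎

*Proof of Theorem 1.1.* Let $u_k\rightharpoonup u$, and take the state of $u$ as $(E^\flat,J^\flat)$ in Lemma 2.1. By Lemma 3.1, the states of $u_k$ converge to that of $u$ in $C([0,T],X)$. The direct method now applies. ∎

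## 4. Nonexistence without the divergence constraint

We work under the assumptions of Theorem 1.2. The example is built from a spatial field and a time profile.

**Lemma 4.1.** *There are $\beta>0$ and $V\in H_0(\operatorname{curl})$, compactly supported in $\Omega_{sc}$, such that $|V|\le\frac12$, $W:=\operatorname{curl}\operatorname{curl}V\in L^\infty\setminus\{0\}$, and*
$$V\cdot W=\beta|V|\ \text{ a.e.},\qquad |W|>\beta\ \text{ a.e. on }\{V\ne0\}.$$

*Proof.* Take a toroidal shell $\{r_0<r<r_1\}\Subset\Omega_{sc}$, where $r$ is the distance to a circle and $\phi_1,\phi_2$ are the two angles. Put $\rho=(r-r_0)(r_1-r)$ and $\Theta'=1/\rho$. For large $\gamma$, define
$$V_0=\gamma^{-2}\rho^2Y,\qquad Y=\cos(\gamma\Theta)\nabla\phi_1+\sin(\gamma\Theta)\nabla\phi_2 .$$
Extended by zero, $V_0$ is of class $C^{1,1}$. Since $(\gamma^{-2}\rho^2e^{i\gamma\Theta})''=-e^{i\gamma\Theta}+O(1/\gamma)$, we have $W:=\operatorname{curl}\operatorname{curl}V_0=Y+O(1/\gamma)$ in the shell. With $\beta=\frac12\inf|Y|$ and $\gamma$ large, it follows that $V_0\cdot W>\beta|V_0|$ and $|W\cdot\nabla r|<\beta/2$ there.

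Consider the Hamilton–Jacobi equation
$$(V_0+\nabla\psi)\cdot W=\beta|V_0+\nabla\psi|.$$
Inserting $\nabla\psi=c\nabla r$ and using concavity, we find two simple, uniformly bounded roots $c_-<0<c_+$. The method of characteristics therefore gives smooth solutions $\psi^\pm_\tau$ that vanish on the torus $\{r=\tau\}$. On a neighborhood whose width is locally uniform in $\tau$, they have uniformly bounded gradients and satisfy $\pm\partial_r\psi_\tau^\pm>0$.

Choose a sufficiently fine, locally finite partition $(\tau_i)_{i\in\mathbb Z}$ of $(r_0,r_1)$. Set $\psi=\min(\psi^+_{\tau_i},\psi^-_{\tau_{i+1}})$ for $\tau_i\le r\le\tau_{i+1}$, and $\psi=0$ outside the shell. Then $\psi$ is Lipschitz and solves the equation a.e. Take $V=V_0+\nabla\psi$ and multiply $V,W,\beta$ by a small constant. ∎

Let $G$ be the reproducing kernel of $H^s(0,T)$, and let $\mathcal Gf=\int_0^TG(\cdot,t')f(t')\,dt'$. Since $s\ge2$, the kernel is $C^1$. We claim that

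$$\partial_tG(0,0)<0,\qquad |G(t,0)|<G(0,0)\quad(0<t\le T).\tag{4.1}$$

Let $\varphi(l)=\min\{\|v\|^2_{H^s(0,l)}:v(0)=1\}$. Dilation shows that $\varphi(l)/l$ is nonincreasing. Comparison with $H^1$ and with constants gives $\tanh l\le\varphi(l)<l$. Hence
$$1/G(t,t)\ge\varphi(t)+\varphi(T-t)\ge 1/G(0,0)+t\big(\varphi(t)/t-\varphi(T)/T\big).$$
The bracket is nonnegative and has a positive limit as $t\to0$. Together with the strict Cauchy–Schwarz inequality, this proves (4.1).

**Lemma 4.2.** *For small $\kappa$ there are $\tau\in(0,T)$ and Lipschitz functions $e,w$, positive on $(0,\tau)$ and zero elsewhere, with the following properties. With $p=\int_0^te$ and $v=\kappa^{-1}\mathcal G(we)$,*
$$e'+j+\beta p=v,\quad (1-w')e=wv>0\ \text{ on }(0,\tau),\qquad |v-\beta p|\le j\ \text{ on }(\tau,T).$$
*Moreover, $\tau\to0$ and $\max p\to0$ as $\kappa\to0$.*

*Proof.* Given a small $\tau$ and a probability measure $\nu$ on $[0,1]$, put $v=\lambda\int G(\cdot,\tau t')\,d\nu(t')$. Solve $p''+\beta p=v-j$ with $p(0)=p'(0)=0$, and choose $\lambda$ so that $e:=p'$ vanishes at $\tau$.

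As $\tau\to0$, uniformly in $\nu$, we have $\lambda\to j/G(0,0)$. By (4.1), $e''=-2c_1+o(1)$ on $[0,\tau]$ with $c_1>0$. Thus $e=(c_1+o(1))\,t(\tau-t)$ and $e'=o(1)$. Define
$$K(t)=\int_0^te(t')\exp\Big(-\int_{t'}^t\frac{j+\beta p}{e}\Big)dt'.$$
Then
$$z(t):=\frac{K(t)}{e(t)^2}=\int_0^t\frac1{e(t')}\exp\Big(-\int_{t'}^t\frac{j+\beta p+2e'}{e}\Big)dt'=\frac{1+o(1)}j .$$
Hence $\tilde\tau:=\tau(\kappa\lambda/\int_0^\tau K)^{1/5}=(c_2+o(1))\kappa^{1/5}$ with $c_2>0$.

Let $\tilde\nu$ be the probability measure with density proportional to $K(\tau\,\cdot)$. For small $\kappa$, the map $(\nu,\tau)\mapsto(\tilde\nu,\tilde\tau)$ is weak-$*$ continuous and preserves the compact convex set defined by $\frac12c_2\le\tau\kappa^{-1/5}\le2c_2$. By Schauder's theorem it has a fixed point. There, after extending $e$ and $K$ by zero, $v=\kappa^{-1}\mathcal GK$. The function $w=ze$ satisfies $we=K$ and $w'=1-zv$ on $(0,\tau)$.

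Finally, $v(\tau)-\beta p(\tau)=j+e'(\tau)<j$. The function $v$ is positive and decreasing on a fixed neighborhood of $0$, and $v\to jG(\cdot,0)/G(0,0)$ uniformly. So (4.1) gives the bound on $(\tau,T)$. ∎

*Proof of Theorem 1.2.* Write $V=\theta n$, where $\theta=|V|$ and $n=0$ on $\{V=0\}$. Set
$$\bar H=-p\operatorname{curl}V,\qquad E_d=jwn,\qquad H_d=(1-w')\bar H .$$

*Lower bound.* Since $(1-w')e=\kappa^{-1}w\,\mathcal GK$, the form $\mathcal B(f):=\int_0^T\big((1-w')|f|^2-\kappa^{-1}wf\cdot\mathcal G(wf)\big)$ equals
$$\int_\tau^T|f|^2+\frac1{2\kappa}\int_0^\tau\!\!\int_0^\tau G(t,t')K(t)K(t')\Big|\frac{f(t)}{e(t)}-\frac{f(t')}{e(t')}\Big|^2 .$$
For small $\kappa$ we have $G>0$ on $[0,\tau]^2$. Then $\mathcal B\ge0$, and $\mathcal B$ vanishes exactly on constant vectors times $e$.

The energy identity gives $\int w(u,E)=\iint jw\chi|E|-\frac12\int w'\|(E,H)\|^2$. Completing squares, we obtain, with a constant $m$,

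$$\mathcal J(u)=m+\frac\kappa2\|u-\kappa^{-1}\mathcal G(wE)\|^2_{H^s}+\frac12\int_\Omega\mathcal B(E)+\iint jw(\chi|E|-n\cdot E)+\frac12\int_0^T(1-w')\|H-\bar H\|^2.\tag{4.2}$$

All terms after $m$ are nonnegative. Suppose that they vanish. Then $E=eF(x)$, $u=vF$ and $H=\bar H$, with $F=|F|n$ in $\Omega_{sc}$. By (1.1),
$$J=(v-e')F-pW.$$
Outside $\Omega_{sc}$ this forces $F=0$. Where $F\ne0$, (1.2) gives $J=jn$ for $t<\tau$. Then $W$ is parallel to $n$, so $W=\beta n$, contradicting $|W|>\beta$. Hence $E=0$, and so $H=0\neq\bar H$. This contradiction shows that $\mathcal J(u)>m$ for every control.

*The bound is the infimum.* Let $b=(W-\beta n)/(1-\theta)$, so that $b\perp n$. There are characteristic functions $\theta_k\rightharpoonup\theta$ with
$$\pi((\theta_k-\theta)n)\to0,\qquad(1-\pi)((\theta_k-\theta)b)\to0\quad\text{in }L^2 .$$
Indeed, on a cube where $\theta,n,b$ are constant, take the set where the fractional part of $k\,n\cdot x$ is less than $\theta$. Cutting off a periodic primitive exhibits the two fields as a gradient and a curl, up to $o(1)$. The general case follows by piecewise constant approximation and a diagonal argument.

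Put $u_k=v\theta_kn$, $E_k^\flat=e\theta_kn$ and
$$J^\flat_k=\theta_k(v-e'-\beta p)n-(1-\theta_k)p(\beta n+b).$$
By Lemma 4.2, $(E^\flat_k,J_k^\flat)$ satisfies (1.2) for small $\kappa$. Moreover,
$$u_k-J^\flat_k=(e'V+pW)+e'(\theta_k-\theta)n-p(\theta_k-\theta)b .$$
The images of these three terms under $\mathcal L$ are $(eV,\bar H)$, $(e(\theta_k-\theta)n,0)+o(1)$ and, by Lemma 3.1, $o(1)$. By Lemma 2.1, the state of $u_k$ is $(E_k^\flat,\bar H)+o(1)$. Now (4.2) gives $\mathcal J(u_k)\to m$. ∎

## 5. Nonexistence for the $L^2$ cost

The oscillations of Section 4 are gradients, which the divergence constraint excludes. We replace them by a square wave traveling along a wire.

Let $\Omega=(-3T,3T)^3$, $\mathbf i=(1,0,0)$, $n=(0,0,1)$ and $x_\perp=(x_2,x_3)$. We call vectors orthogonal to $\mathbf i$ *transversal*. For small $L$, let $\Omega_{sc}$ be a smooth convex domain with
$$\{|x_1|<T/6,\ |x_\perp|<L\}\subset\Omega_{sc}\subset\{|x_1|<T/5,\ |x_\perp|<L\}.$$
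Fix $\vartheta\in C_c^\infty(B_T)$ with $\vartheta=1$ on $B_{T/4}\supset\Omega_{sc}$. In this section, the constants in $\lesssim$ depend only on $T,j,\kappa$.

### 5.1. The wave profile

Set $t_0=T/4$ and $t_1=9T/10$. Fix a smooth nondecreasing $\alpha:[0,T]\to[0,1]$ that vanishes exactly on $[0,t_1]$, and put $\delta=2\sin(\alpha/2)$. Let $a_*>0$ be the first eigenvalue of
$$-4\kappa y''+2y=ay,\qquad a:=a_*(T-t)\delta^2,\qquad y(0)=y'(T)=0 .$$
Its eigenfunction, normalized by $y(t_0)=1$, is positive on $(0,T]$. The function $w=2\kappa y'/y$ satisfies

$$w'=1-\frac{w^2}{2\kappa}-\frac a2,\qquad w(T)=0.\tag{5.1}$$

Put $\sigma=w1_{\{t>t_0\}}$, and fix $t_2\in(t_1,T)$ with $w>0$ on $(0,t_2]$.

For large $M$, define
$$|e|=y\Big(M-\frac j4\int_0^t\frac{\delta^2}y\Big),\qquad \beta=\int_0^t\frac{j\sin\alpha}{2|e|}.$$
Let $p(t)$ and $q(t)$ be the rotations of $n$ about $\mathbf i$ through the angles $\beta$ and $\beta+\alpha$, and set $e=|e|p$. Then $|p-q|=\delta$ and

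$$2e'+j(p-q)=we/\kappa=:v.\tag{5.2}$$

The symmetric matrix
$$\Gamma=j|e|^{-1}\big((p-q)\otimes p+p\otimes(p-q)-\tfrac12\delta^2p\otimes p\big)$$
satisfies $\Gamma e=j(p-q)$, $|\Gamma|\lesssim\delta/M$ and $|\Gamma'|\lesssim1/M$. For $t>t_1$, the wave will alternate between the states $(E,J)=(0,jq)$ and $(e,jp)$.

### 5.2. The averaged state

Let $\xi=x_1-t+T$, $\ell=T/50$ and $\Phi(\xi)=(\ell-|\xi-\ell|)_+$. The two states will be mixed in $\mathcal P=\{t>t_1,\ 0<\xi<\ell\}$.

Choose smooth nondecreasing functions $\zeta_0,\zeta_1$ with $\zeta_0=0$ near $0$, $\zeta_0=1$ on $[t_0,T]$, $\zeta_1=0$ on $[0,t_2]$ and $\zeta_1=1$ near $T$. For $\Lambda\gg M$, define transversal fields of $(t,x_1)$ by
$$A^\circ=\int_0^t\frac e2+\Lambda\big(t+\zeta_0\Phi(\xi)\big)n+\zeta_1\Big((t-T)f_1(\xi)+\frac{(t-T)^2}2f_2(\xi)\Big),\qquad E^\circ=\partial_tA^\circ,$$
$$J^\circ=\begin{cases}jn&t\le t_1,\\ j(p+q)/2&\text{on }\mathcal P,\\ jE^\circ/|E^\circ|&\text{otherwise,}\end{cases}\qquad u^\circ=(\partial_t^2-\partial_1^2)A^\circ+J^\circ .$$

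The functions $f_1,f_2$ serve to make $u^\circ(T)=e'(T)/2-2f_1'+f_2+J^\circ(T)$ constant. Take $f_1$ continuous, piecewise smooth, supported in $[-\ell,3\ell]$ and zero on $[0,\ell]\cup\{2\ell\}$. The jumps of $J^\circ(T)$ at $0,\ell,2\ell$ are then independent of $f_1,f_2$, and we require $2f_1'$ to have the same jumps. Put
$$f_2=\tfrac j2(p+q)(T)-J^\circ(T)+2f_1'.$$
This function is continuous and vanishes on $[0,\ell]$. Both functions can be bounded in $W^{1,\infty}$ independently of $\Lambda$.

The fields have the following properties.

- They are smooth in $t$ at fixed $\xi$, and depend only on $t$ for $\xi\notin[-\ell,3\ell]$.
- On $\mathcal P$, we have $E^\circ=e/2$, and $u^\circ$ depends only on $t$.
- For $t\le t_1$, the field $E^\circ-e/2$ is a nonnegative multiple of $n$.
- Everywhere else, $|E^\circ|\ge\Lambda/2$.

Call $K\in L^2(L^2)$ an *adjoint field* if there are $F_1,F_2\in L^2(L^2)$ with

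$$\int_0^T(K,f)=\int_0^T\big((F_1,F_2),\mathcal Lf\big)\qquad\text{for all }f\in L^2(L^2).\tag{5.3}$$

**Lemma 5.1.** *There are initial data in $D(\mathcal A)$ and a divergence-free adjoint field $\bar u$ such that the linear solution $(\bar E,\bar H)$ with source $\bar u-\chi J^\circ$ satisfies $\bar E=E^\circ$ and $\bar u=u^\circ-u^\circ(T)$ in $\Omega_{sc}\times(0,T)$.*

The proof is given in the Appendix.

For Lipschitz $h:[0,T]\to\mathbb R^3$ with $h(T)=0$, the field $K=\kappa\bar u+\nabla(\vartheta\,h\cdot x)$ is again adjoint. In $\Omega_{sc}$, put $\boldsymbol\lambda=\sigma E^\circ-K$, and let $\lambda=a_*(T-t)|e|^2/j$. We choose $h$ so that

$$\boldsymbol\lambda=\lambda q\ \text{ on }\mathcal P,\qquad \boldsymbol\lambda\in[\lambda(t_1),\infty)\,n\ \text{ for }t\le t_1.\tag{5.4}$$

The first condition determines $h$ on $[t_1,T]$ and gives $h(T)=0$. A Lipschitz continuation can meet the second, because $u^\circ$ is bounded and parallel to $n$ for $t\le t_1$, and is independent of $x$ for $t_0\le t\le t_1$.

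### 5.3. A pointwise inequality

Let $E^\perp$ denote the component of $E$ orthogonal to $p(t)$.

**Lemma 5.2.** *There is $c_0>0$, depending only on $T,j,\kappa$, such that the following holds if $M$ and then $\Lambda$ are large. On $\Omega_{sc}\times(0,T)$ there are polynomials $\Psi(E,J)$ with bounded coefficients, quadratic part $\frac a2|E|^2+\sigma E\cdot J$, and $\partial_J\Psi(E^\circ,J^\circ)=K$, such that*

$$\Psi(E,J)\ge c_0M^2(T-t)\,|J-J^\circ-\Gamma(E-E^\circ)|^2+c_0a\,|(E-E^\circ)^\perp|^2\tag{5.5}$$

*whenever $(E,J)$ satisfies (1.2). For $0<\xi<\ell$, they vanish at $(E^\circ,J^\circ)\pm\frac12(e,j(p-q))$.*

*Proof.* *Case $t\le t_1$.* Take $\Psi=(\sigma E-\boldsymbol\lambda)\cdot(J-jn)$. By (5.4), $\Psi\ge\lambda(t_1)|J-jn|^2/(2j)$, and $\lambda(t_1)\gtrsim M^2$.

*Case $(t,x_1)\in\mathcal P$.* Take
$$\Psi=\frac a2|E|^2-a|e|\,E\cdot\Big(\frac p2+\frac{p-q}{\delta^2}\Big)+\lambda(j-J\cdot q)+wE\cdot(J-jp).$$
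Write $\hat E=E/|e|$, $\hat J=J/j$, $\varrho=|\hat E|$ and $R=\hat J-q-\varrho(p-q)$. Using $\hat E=\varrho\hat J$ and $q\cdot(p-q)=-\delta^2/2$, we find
$$\Psi=\frac{a|e|^2}{2\delta^2}\big(|R|^2+1-|\hat J|^2\big)+\Big(\frac{a|e|^2}2+wj|e|\Big)(\varrho-\hat E\cdot p).$$
This vanishes at both states of the wave. For large $M$, the last coefficient is at least $a|e|^2/4$, because $w>0$ up to $t_2$ and $|w|\lesssim a$ afterwards.

If $\varrho\le2$, then $|\hat E-\varrho p|^2\le4(\varrho-\hat E\cdot p)$. If $\varrho\ge2$, then $R=\hat J-p-(\varrho-1)(p-q)$ gives
$$|\hat J-p|^2\le-2R\cdot p\le2|R|,\qquad(\varrho-1)\delta\le|R|+|\hat J-p|,$$
and hence $|\hat E-\varrho p|=\varrho|\hat J-p|\le8|R|/\delta$. In both cases,
$$\Psi\gtrsim a|e|^2\big(|R|^2/\delta^2+|\hat E-\varrho p|^2\big).$$
Since $J-J^\circ-\Gamma(E-E^\circ)=jR+|e|\Gamma(\varrho p-\hat E)$, this proves (5.5).

*Remaining case.* Let $d=E^\circ/|E^\circ|$, and split $\boldsymbol\lambda=\lambda_0d+\boldsymbol\lambda_1$ with $\boldsymbol\lambda_1\perp d$. Take
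$$\Psi=\tfrac a2|E-E^\circ|^2+(wE-\boldsymbol\lambda)\cdot(J-J^\circ)+j\boldsymbol\lambda_1\cdot E/|E^\circ|.$$
Under (1.2), this equals
$$\tfrac a2|E-E^\circ|^2+wj(|E|-E\cdot d)+\lambda_0(j-J\cdot d)+\boldsymbol\lambda_1\cdot(J-J^\circ)\big(|E|/|E^\circ|-1\big).$$
Here $\boldsymbol\lambda=\lambda q+w(E^\circ-e/2)-\kappa(u^\circ-u^\circ|_{\mathcal P})$.

For $t\le t_2$, we have $w\gtrsim1$, $\lambda_0\gtrsim\Lambda$ and $|\boldsymbol\lambda_1|\le C_M\delta$. Indeed, $p$ and $q$ make angles $O(\delta)$ with $n$, and $d$ makes an angle $O(M\delta/\Lambda)$. Since $j-J\cdot d\ge|J-J^\circ|^2/(2j)$, Young's inequality absorbs the last term.

For $t\ge t_2$, we have $|w|\lesssim a$ and $|\boldsymbol\lambda|\le C_M\Lambda a$. Moreover,
$$|E|-E\cdot d\le\frac{|E-E^\circ|^2}{2|E^\circ|},\qquad|J-J^\circ|\le\frac{2j|E-E^\circ|}{|E^\circ|},\qquad j-J\cdot d\le\frac{2j|E-E^\circ|^2}{|E^\circ|^2}.$$

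On both intervals, $\Psi\ge\frac a4|E-E^\circ|^2+M^2(T-t)|J-J^\circ|^2$ for large $\Lambda$. As $M^2(T-t)|\Gamma|^2\lesssim a$, (5.5) follows. ∎

### 5.4. A quadratic inequality for thin wires

**Proposition 5.3.** *Let $M$ be large and $L$ small. Let $u,J\in L^2(L^2)$ satisfy $\operatorname{div}u=0$ and $J=\chi J$. Put $(E,H)=\mathcal L(u-J)$, $r=J-\chi\Gamma E$ and*
$$\mathcal Q(u,J)=\int_0^T\Big(\tfrac12\|(E,H)\|^2+\tfrac\kappa2\|u\|^2-\sigma(J,E)-\tfrac a2\|\chi E\|^2\Big).$$
*Then*

$$\mathcal Q(u,J)+c_0\int_0^T\big(M^2(T-t)\|r\|^2+a\|\chi E^\perp\|^2\big)\ge0.\tag{5.6}$$

*Equality implies $E=J=0$ in $\Omega_{sc}\times(t_1,T)$.*

*Proof.* Let $D=\sqrt{-\Delta}$, where each component has Dirichlet conditions on the faces of $\Omega$ to which it is tangential and Neumann conditions on the others. Then $D$ commutes with $\pi$, and $D^2\pi=\operatorname{curl}\operatorname{curl}$. Also $\|D^{-1}F\|\lesssim\|F\|_*$, where $\|\cdot\|_*$ is the norm dual to $H^1(\Omega)$.

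Let $\Pi$ project onto the divergence-free eigenfields of $D$ with eigenvalue above a large number $k_0$. Split
$$E=A'+E^l+E^g,\qquad A=\int_0^t\Pi E,\quad E^l=(\pi-\Pi)E,\quad E^g=(1-\pi)E .$$
Then $A''+D^2A=\Pi(u-J)$, $E^g_t=-(1-\pi)J$ and $\|H\|\ge\|DA\|$. Put $z=(A',DA)$ and $g=\Pi u-wA'/\kappa$, and define
$$N^2=\int_{t_0}^T\|g\|^2+\int_0^T\big(\|E^l\|^2+\|E^g\|^2+a\|(1-\chi)E\|^2+a\|\chi E^\perp\|^2+M^2(T-t)\|r\|^2\big).$$
We show that the left side of (5.6) is $\gtrsim N^2$. Errors are measured by
$$\varepsilon=M^{-1}+k_0^{-1/2}+C_{k_0}\sqrt L,$$
which is small if $M$ and $k_0$ are large and then $L$ is small.

*Step 1: thinness.* For $\varphi\in H^1(\Omega)$, let $\psi$ be $\vartheta$ times the primitive of $\varphi1_{\{|x\cdot p|<L\}}$ in the direction $p$. Then $p\cdot\nabla\psi=\varphi$ in $\Omega_{sc}$, and $\|\nabla\psi\|+\|\chi\varphi\|\lesssim\sqrt L\|\varphi\|_{H^1}$. From $(E,\nabla\psi)=(E^g,\nabla\psi)$ we get
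$$\|\chi E\|_*\lesssim\sqrt L\big(\|E^g\|+\|(1-\chi)E\|+\|\chi E^\perp\|\big).$$
Therefore

$$\int_0^Ta\|\chi E\|_*^2\lesssim LN^2.\tag{5.7}$$

*Step 2: lower-order norms.* Write
$$J=\vartheta\Gamma A'+J_1,\qquad J_1=r+\vartheta\Gamma\big(E^l+E^g-(1-\chi)E\big).$$
Then $\int_0^T(T-t)\|J_1\|^2\lesssim N^2/M^2$. Let $\omega=\max_{[t_0,T]}\|A\|+\|D^{-1}A'(t_0)\|$. On $[t_0,T]$,
$$(\partial_t^2+D^2)(A/y)=(g-\Pi J)/y+(1/y)''A .$$

Fix a smooth $\eta$ with $\eta=1$ near $[t_0,t_1]$ and $\eta=0$ near $T$. Apply Duhamel's formula to $\eta A/y$ backward from $T$, and to $(1-\eta)A/y$ forward from $t_0$. The cutoffs add the sources $\pm2\eta'\Pi E/y+O(\|A\|)$.

On the support of either source, the kernel $\sin((t-t')D)D^{-1}\Pi$ has norm $\lesssim\min(k_0^{-1},T-t')\le k_0^{-1/2}(T-t')^{1/2}$. For $D^{-1}A'(t_0)$ only the backward formula is needed, and its cosine kernel has norm at most $k_0^{-1}$. The contributions to $\omega$ are bounded as follows.

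- The terms $g$, $A$, $J_1$ and $\eta'(1-\chi)E$ give $k_0^{-1/2}(N+\omega)$.
- The term $\eta'\chi E$ gives $\sqrt LN$, by (5.7).
- The term $\vartheta\Gamma A'$ gives $\omega/M$, after integration by parts in time.

We also have $\|E^g(t)\|\le\|\int_0^tJ\|\lesssim\omega+\int_0^t\|J_1\|$. Hence

$$\omega+\|E^g(t_0)\|+\|E^g\|_{L^2(L^2)}\lesssim\varepsilon N.\tag{5.8}$$

*Step 3: Huygens' principle.* For $F,\tilde F\in C_c^\infty(\Omega_{sc})^3$, the function $\tau\mapsto(\cos(\tau D)D^{-2}\pi F,\tilde F)$ is $\lesssim\|F\|_*\|\tilde F\|_*$. Its fourth derivative is $(\operatorname{curl}\operatorname{curl}\cos(\tau D)F,\tilde F)$. This vanishes for $T/2\le\tau\le3T$ by the sharp Huygens principle, since $\operatorname{diam}\Omega_{sc}<T/2$ and no reflected wave has yet returned.

The function is thus a cubic polynomial on that interval, so its derivatives obey the same bound. As $\pi-\Pi$ has finite rank, we obtain for these $\tau$

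$$|(\cos(\tau D)\Pi F,\tilde F)|+|(\sin(\tau D)D^{-1}\Pi F,\tilde F)|\le C_{k_0}\|F\|_*\|\tilde F\|_*.\tag{5.9}$$

By density this holds for all $F,\tilde F\in L^2(\Omega_{sc})^3$.

Let $A_0$ solve $A_0''+D^2A_0=0$ with the Cauchy data of $A$ at $t_0$. Then $\|A_0\|\le\omega$. The backward formula of Step 2 gives $A_0=A_1+A_2$, where $\|A_2'\|+\|DA_2\|\lesssim N$ and
$$A_1(t)=\int_{t_1}^T\sin((t'-t)D)D^{-1}\Pi F(t')\,dt',\qquad F=y^{-1}(2\eta'-\eta\Gamma)\chi E .$$
By (5.7), $\int\|F\|_*\lesssim\sqrt LN$. By symmetry,
$$(A_1',A_1)(0)=-\tfrac12\iint\big(\sin((t+t')D)D^{-1}\Pi F(t),F(t')\big)\,dt\,dt'.$$
Write $(A_0',A_0)=(A_1',A_1)+(D^{-1}A_1',DA_2)+(A_2',A_0)$. Then (5.8) and (5.9) yield

$$|(A_0',A_0)(0)|\lesssim\varepsilon N^2,\qquad\max_{[0,t_0]}\|\chi A_0'\|\lesssim N.\tag{5.10}$$

*Step 4: the interval $[0,t_0]$.* Let $z_0=(A_0',DA_0)$ and $\gamma=2\kappa y'$. On this interval $\gamma'=y$, so
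$$\tfrac12\|z\|^2+\tfrac\kappa2\|\Pi u\|^2\ge\frac d{dt}\big[\gamma(z,z_0)\big]+\gamma(J,A_0')-\frac{y^2}2\|z_0\|^2-\frac{\gamma^2}{2\kappa}\|A_0'\|^2 .$$
We integrate this inequality, using
$$2\|A_0'\|^2=\|z_0\|^2+\tfrac12(\|A_0\|^2)'',\qquad y^2+\frac{\gamma^2}{2\kappa}=(\gamma y)',$$
and the fact that $\|z_0\|$ is constant. Put $\rho=(w'-1)/2=-(a+w^2/\kappa)/4$. After two integrations by parts, (5.8) and (5.10) give

$$\int_0^{t_0}\big(\tfrac12\|z\|^2+\tfrac\kappa2\|\Pi u\|^2\big)\ge\big[\tfrac w2\|z\|^2+\rho(A',A)\big](t_0)-C\varepsilon N^2.\tag{5.11}$$

*Step 5: the interval $[t_0,T]$.* Test the equation for $A$ with $wA'+\rho A$. By (5.1),
$$\begin{aligned}\tfrac12\|z\|^2+\tfrac\kappa2\|\Pi u\|^2={}&\frac d{dt}\big[\tfrac w2\|z\|^2+\rho(A',A)\big]+\tfrac\kappa2\|g-\rho A/\kappa\|^2+\tfrac a2\|A'\|^2\\&+(J,wA'+\rho A)-\Big(\rho'+\frac{w\rho}\kappa\Big)(A',A)-\frac{\rho^2}{2\kappa}\|A\|^2 .\end{aligned}$$
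On integration, the bracket vanishes at $T$ and cancels with (5.11) at $t_0$. The last two terms integrate to $O(\omega^2)$. Since $|w|+|\rho|\lesssim T-t$ and $\Gamma$ is symmetric,
$$\Big|\int\rho(J,A)\Big|\le\Big|\int\rho(\vartheta\Gamma A',A)\Big|+\int|\rho|\|J_1\|\|A\|\lesssim\varepsilon N^2 .$$

The term $w(J,A')$ combines with $-\sigma(J,E)$ in $\mathcal Q$ to give
$$-w(r+\chi\Gamma E,E^l)+w(E^g_t,E^g).$$
Its integral is $O(\varepsilon N^2)$, by (5.7), (5.8) and $\|E^l\|_{H^1}\le C_{k_0}\|E^l\|$.

Finally, orthogonality gives
$$\|A'\|^2-\|\chi E\|^2\ge\|(1-\chi)(E-E^l)\|^2-2(\chi E,E^l)-\|E^g\|^2 .$$
After multiplication by $a/2$, the last two terms again integrate to $O(\varepsilon N^2)$.

The remaining positive terms include $\frac12\|E^l\|^2+\frac12\|E^g\|^2$, and so control every part of $N^2$. The left side of (5.6) is therefore at least $(c-C\varepsilon)N^2$. If it vanishes, then $N=0$, and (5.7) gives the last assertion. ∎

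### 5.5. Proof of Theorem 1.3

Fix $M$, $\Lambda$ and $L$ as above, and take the initial data of Lemma 5.1. With $F_1,F_2$ from (5.3) for the field $K$, define
$$E_d=\bar E+F_1-\chi\,\partial_E\Psi(E^\circ,J^\circ),\qquad H_d=\bar H+F_2 .$$

Let $u$ be divergence-free, let $J=\chi J$, and let $(E,H)$ be the linear solution with source $u-J$. We expand the quadratic cost at $(\bar E,\bar H,\bar u)$. Since $u-\bar u$ is divergence-free,
$$\kappa(\bar u,u-\bar u)=\big(K,(u-\bar u)-(J-\chi J^\circ)\big)+(K,J-\chi J^\circ).$$
By (5.3), the linear part of the expansion is therefore that of $\iint_{\Omega_{sc}}\Psi$. Hence the cost equals

$$m+\mathcal Q(u-\bar u,J-\chi J^\circ)+\int_0^T\!\!\int_{\Omega_{sc}}\Psi(E,J)\tag{5.12}$$

with a constant $m$.

For a solution of (1.1)–(1.2), Lemma 5.2 and Proposition 5.3 give $\mathcal J(u)\ge m$. Equality would force $(E,J)=(e/2,j(p+q)/2)$ in the part of the wire lying in $\mathcal P$. This violates (1.2), since $E\ne0$ and $|J|<j$ there. Thus $\mathcal J(u)>m$ for every control.

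It remains to show that $m$ is the infimum. Let $S$ be a periodic square wave with values $\pm\frac12$ and mean zero. Put $S_k=S(k\xi)1_{\{0<\xi<\ell,\ |x_\perp|<L\}}$. Then, in $L^2(L^2)$,

$$(1-\pi)(S_kv)\to0,\qquad\mathcal L(2S_ke')-S_k(e,\mathbf i\times e)\to0.\tag{5.13}$$

By density, it suffices to verify this with $S_k$ replaced by $\varphi(\xi,x_\perp)e^{ik\xi}$, where $\varphi\in C_c^\infty$. The divergence-free potential $A=k^{-2}\operatorname{curl}(\varphi e^{ik\xi}\,e\times\mathbf i)$ satisfies
$$(A_t,-\operatorname{curl}A)=\varphi e^{ik\xi}(e,\mathbf i\times e)+O(1/k),\qquad(\partial_t^2-\Delta)A=2\varphi e^{ik\xi}e'+O(1/k).$$
This proves the second limit. The formula for $A_t$, with $v$ in place of $e$, proves the first.

Set
$$u_k=\bar u+\pi(S_kv),\qquad E_k^\flat=\bar E+S_ke,\qquad J^\flat_k=\chi J^\circ+jS_k(p-q).$$
The pair $(E_k^\flat,J_k^\flat)$ satisfies (1.2), and $\Psi(E_k^\flat,J_k^\flat)=0$ in $\Omega_{sc}$. By (5.2) and (5.13), the linear solution with source $u_k-J_k^\flat$ has electric field $E^\flat_k+o(1)$. For this solution the last term of (5.12) tends to zero, and $\mathcal Q$ tends to a multiple of
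$$\int_0^T\Big(|e|^2+\frac\kappa2|v|^2-wj(p-q)\cdot e-\frac a2|e|^2\Big)=\int_0^T(w|e|^2)'=0 .$$
Here we used (5.1) and (5.2). By Lemma 2.1, the state of $u_k$ differs from this linear solution by $o(1)$. Hence $\mathcal J(u_k)\to m$. ∎

## Appendix. Proof of Lemma 5.1

Constants may now depend on $M,\Lambda,L$. We seek $(\bar E,\bar H)=(A_t,-\operatorname{curl}A)$, up to a static magnetic field, so that $\bar u=A_{tt}+\operatorname{curl}\operatorname{curl}A+\chi J^\circ$.

If $(K,Q)\in H^1((0,T),X)\cap L^2((0,T),D(\mathcal A))$ vanishes at $T$, integration by parts gives (5.3) with

$$F_1=\operatorname{curl}Q-K_t,\qquad F_2=-\operatorname{curl}K-Q_t.\tag{A.1}$$

For a transversal vector $c$, let $Z[c](x_\perp)$ be a smooth, transversal, divergence-free field, supported in $|x_\perp|<T$ and equal to $c$ near $|x_\perp|\le L$. All brackets below depend linearly on $c$. We split $(A^\circ,J^\circ)$ into its value $(A_\infty(t),J_\infty(t))$ for large $|\xi|$ and a remainder.

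*The uniform part.* Write $(1-\pi)(\chi c)=\nabla\psi$. By regularity for transmission problems, $\psi$ is smooth up to $\partial\Omega_{sc}$ from both sides, and it is harmonic inside. Using a vector potential, extend $\nabla\psi|_{\Omega_{sc}}$ to a divergence-free $V\in C_c^\infty(\Omega)^3$. Let $d$ be the signed distance to $\partial\Omega_{sc}$, positive outside, and let $\varphi$ be a cutoff near $\partial\Omega_{sc}$. Set
$$Y[c]=V-\nabla\psi,\qquad\tilde Y[c]=\tfrac16\operatorname{curl}(\varphi\,d_+^3\,\nabla d\times c).$$
Both fields vanish in $\Omega_{sc}$. The outer trace of $\operatorname{curl}\operatorname{curl}\tilde Y[c]$ is the tangential part of $c$. Hence
$$Y[c]+\chi c+\operatorname{curl}\operatorname{curl}\tilde Y[c]\in H_0(\operatorname{curl})\cap H(\operatorname{div}{=}0).$$

Take $A=Y[\iint J_\infty]+\tilde Y[J_\infty]+\varphi_1(x_1)Z[A_\infty]$, where $\iint$ denotes two integrations in time and $\varphi_1\in C_c^\infty(-3T,3T)$ equals $1$ for $|x_1|\le T$. The resulting control is smooth in time with values in $H_0(\operatorname{curl})\cap H(\operatorname{div}{=}0)$. It equals $A_\infty''+J_\infty$ in $\Omega_{sc}$.

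Its value at $T$ is the curl of a field in $H(\operatorname{curl})$. Adding that field to $\bar H$ subtracts this value from the control, which is then adjoint by (A.1) with $Q=0$. The initial data lie in $D(\mathcal A)$.

*The remainder.* Its potential, current and control vanish near $t=0$, and its control vanishes at $T$. Its current is supported in $|x_1|<T/6$, where the wire is a cylinder.

Put $x'=x_1+3T$ and expand the three fields in sine series on $(0,6T)$. The coefficient of $\sin kx'$ in a field $f$ is the imaginary part of
$$f_k(t)e^{ikt}:=\frac1{3T}\int fe^{ikx'}\,dx_1 .$$
Smoothness in $t$ at fixed $\xi$ gives $\sum_k\|f_k\|^2_{C^l}<\infty$ for every $l$. By orthogonality, it suffices to treat one complex mode $(A_k,J_k,u_k)$ with bounds uniform in $k$.

We say that a field has *order $k^\nu$* if, after removal of the factor $e^{ikt}$, its derivatives $\partial_t^i\partial_\perp^\gamma$ are $O(k^{\nu+|\gamma|/2})$ times a $C^l$ norm of the mode.

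The double time primitive $P$ of $J_ke^{ikt}$ has order $k^{-2}$. Put $d=|x_\perp|-L$ and $\hat x=x_\perp/|x_\perp|$. For $d>0$, consider the Cauchy problem for a transversal field
$$(\partial_t^2+k^2-\Delta_\perp)b=J_ke^{ikt},\qquad b=(P\cdot\hat x)\hat x,\quad\operatorname{div}_\perp b=\operatorname{curl}_\perp b=0\ \text{ at }d=0 .$$
These conditions determine a formal power series in $d$. Since $\partial_t^2+k^2$ raises the order by one, the coefficient of $d^l$ is $O(k^{l/2-1})$. Let $b$ now denote the Taylor polynomial of degree $8$, multiplied by a cutoff in $\sqrt k\,d$ with small support. It has order $k^{-1}$. Set
$$B=b\sin kx'+\mathbf i\,k^{-1}\operatorname{div}_\perp b\,\cos kx'\quad(d>0),\qquad B=0\quad(d<0).$$

For $d>0$, the field $B$ is divergence-free. At $d=0$, the radial component of the equation gives $\partial_d\operatorname{div}_\perp b=k^2b\cdot\hat x$. With the Cauchy conditions, this shows that the tangential traces of $B$ and $\operatorname{curl}B$ vanish there. Hence $\operatorname{curl}\operatorname{curl}B=-1_{\{d>0\}}\Delta B$.

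The potential $Z[A_k]e^{ikt}\sin kx'+B$ therefore produces the control
$$K^0=\big(Z[u_k]-\Delta_\perp Z[A_k]\big)e^{ikt}\sin kx'+1_{\{d>0\}}\big((\partial_t^2-\Delta)B-Z[J_k]e^{ikt}\sin kx'\big).$$
The last term is $O(d^6)$. So $K^0$ is divergence-free, of class $C^4$ and of order $1$. Also $K^0(T)=0$ for $d<0$.

Now add $\zeta_1(t)(T-t)e^{ik(t-T)}K^0(T)/(2ik)$ to the potential. This changes nothing for $d<0$. The new control $K$ has order $1$ up to two transversal derivatives, and $K(T)=0$.

Take $Q=-\operatorname{curl}K/(ik)$ in (A.1). With $\dot K=K_t-ikK$, we get
$$F_1=-\dot K+\frac{\Delta_\perp K}{ik},\qquad F_2=\frac{\operatorname{curl}\dot K}{ik}.$$
Both are $O(1)$, as are the electric and magnetic fields of the mode. All modes satisfy the boundary condition and vanish near $t=0$. Summing their imaginary parts and adding the uniform part proves the lemma. ∎
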